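\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Complexity of Nonconvex Policy Optimization\\ over General State and Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate stationary point of a smooth nonconvex function can be found in polynomially many steps. We show that discounted reinforcement learning with continuous actions has no such guarantee, and we determine what stationarity costs. Fix any discount factor in $(0,1)$, let the actions lie in $\R^d$, and let the action-value functions be smooth and $\mu$-weakly convex in the action. The number of simulator calls needed to train and run a policy whose first-order gap has $L^p$ norm at most $\epsilon$ is $\exp(\tilde\Theta(\min\{d,(\mu/\epsilon)^p\}))$. Once $\epsilon$ is a small multiple of $\mu$, stationarity at all states costs $\exp(\tilde\Theta(d))$, as much as global optimality. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, such a policy cannot in general even be represented by a circuit of polynomial size. With exact policy evaluation at every state, the optimal rate after $k$ iterations is $\mu k^{-1/p}$ up to logarithms, and there is no rate for $p=\infty$. Hence no method can remove the state-dependent iteration index from the stationarity guarantee of Ju and Lan. All lower bounds hold even when the optimal action-value function is strongly convex. The upper bounds come from a multi-step policy mirror descent method and from sparse sampling. Policies that may depend on time escape the lower bounds for stationarity.
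\end{abstract}

\section{Introduction}\label{sec:intro}

In a Markov decision process (MDP), an agent observes a state, takes an action, pays a cost and moves to a random new state. In many problems from control and operations research, the states cannot be listed and the action is a vector in $\R^d$. Policy optimization methods for reinforcement learning (RL) treat such problems by repeating two steps. They estimate the action-value function $Q^\pi$ of the current policy $\pi$, and then move the action at each state $s$ in a descent direction of $Q^\pi(s,\cdot)$.

With finitely many states and actions, methods of this type reach a global optimum \cite{AKLM,Lan}. Ju and Lan \cite{JL} extended policy mirror descent (PMD) to general state spaces and convex action sets. They avoid policy parameterization, in part because stationarity within a parametric class says little about the original problem. Their theory has two regimes. If $Q^\pi(s,\cdot)$ is convex for \emph{every} policy $\pi$, then PMD converges linearly to a global optimum. If these functions are only weakly convex and smooth, then each state $s$ has an index $\bar k(s)\le k$ at which the iterate is $O(k^{-1/2})$-stationary at $s$. They point out the dependence of $\bar k(s)$ on $s$ as an unresolved issue \cite[Section 3.1]{JL}, and the same dependence appears in the later analysis \cite{GJLT}.

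This theory raises three questions.
\begin{enumerate}
\item Can one compute a single policy that is approximately stationary at all states?
\item What does stationarity cost, even on average over the states, if one does not assume that function approximation errors are small?
\item Is it enough for the optimal action-value function $Q^*$ to be convex? This is the property that linear dynamics and convex costs provide.
\end{enumerate}

There are good reasons to expect favorable answers. In static optimization, global minimization takes exponentially many queries \cite{NY}, whereas stationarity takes polynomially many \cite{CDHS,GLZ}. For a fixed discount factor, only $O(\log(1/\epsilon))$ future steps affect a value by more than $\epsilon$. With finitely many actions, this makes even global optimization quasi-polynomial on every state space \cite{KMN}.

The contributions of this paper have two aspects. The first is a set of lower bounds that answer all three questions unfavorably. They hold for every method and every fixed discount factor in $(0,1)$, on MDPs whose transitions are known and whose $Q^*$ is strongly convex in the action. Let $\mu$ be the weak convexity modulus of the functions $Q^\pi(s,\cdot)$.
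\begin{itemize}
\item After $k$ iterations with exact policy evaluation, the $L^p$ norm of the first-order gap can still be of order $\mu k^{-1/p}$. Stationarity at all states needs a number of iterations that is nearly linear in the number of states (Theorem~\ref{thm:iter}).
\item With a simulator, a gap of $L^p$ norm $\epsilon$ needs $\exp(\Omega(\min\{d,(\mu/\epsilon)^p\}))$ calls. Stationarity at all states and global optimality both need $\exp(\Omega(d))$ calls, the latter already with polynomially many states (Theorem~\ref{thm:lower}).
\item Under standard complexity assumptions, some efficiently simulated MDPs have no approximately stationary policy of polynomial circuit size (Theorem~\ref{thm:circuit}). No choice of network or training procedure can then succeed.
\end{itemize}

The second aspect is a set of matching upper bounds. We analyze a variant of PMD that takes many proximal steps per policy evaluation. Its first-order gaps, and not only their squares, are summable at every state up to a logarithmic factor (Theorem~\ref{thm:sum}). The method can be run from a simulator without function approximation (Theorem~\ref{thm:upper}). Together, the bounds show that the optimal number $N_p$ of simulator calls satisfies
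\begin{equation}\label{eq:main}
\tfrac1C\,\Gamma-C\ \le\ \log N_p\ \le\ C(1+\Gamma)\log^{p+1}(d/\epsilon),
\qquad \Gamma:=\min\{d,(\mu/\epsilon)^p\}.
\end{equation}
This interpolates between the two regimes of \cite{JL}. We also show that time-dependent policies reach stationarity at quasi-polynomial cost (Proposition~\ref{prop:clock}). Time-invariant policies lose nothing in optimal value, but they can be exponentially more expensive for local optimization.

To our knowledge, earlier lower bounds concern other goals or particular algorithms. Those of \cite{CT,KMN} are for global optimality, and that of \cite{LWCC} is for softmax policy gradient. Feng and Zhong \cite{FZ} show that optimal policies can be NP-hard to represent, using a horizon that grows with the instance. The contrast between convexity of all $Q^\pi$ and convexity of $Q^*$ parallels the contrast between the corresponding linearity assumptions \cite{LSW,WAS}, and our use of formulas with a unique satisfying assignment follows \cite{KLLM}. A separation between time-invariant and time-dependent solutions at a constant discount factor is known for general-sum stochastic games \cite{DGZ}. Here it occurs with a single agent. Hiding one direction per round is a classical device for parallel lower bounds \cite{Nem}. The new ingredient is a construction through which approximate stationarity transmits a hidden direction over any number of transitions, without attenuation by the discount factor.

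Section~\ref{sec:problem} defines the problem class and the models of computation. Section~\ref{sec:pmd} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion} contains concluding remarks.

\subsection{Notation and Terminology}

We write $\|\cdot\|$ for the Euclidean norm, $u_1,\dots,u_d$ for the standard basis and $B(r)$ for the closed ball of radius $r$ about the origin. Gradients are taken in the action. A function $\phi$ is $\beta$-smooth if $\nabla\phi$ is $\beta$-Lipschitz, and $\mu$-weakly convex if $\phi+\frac\mu2\|\cdot\|^2$ is convex. The word \emph{stationary} always refers to first-order optimality. The letter $C$ denotes a sufficiently large constant that depends only on the parameters $\gamma$, $L$ and $p$ introduced below. It may change from line to line.

\section{Problem of Interest}\label{sec:problem}

\subsection{Markov Decision Processes}

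An MDP $(\cS,\cA,\cP,c,\gamma)$ has a Borel state space $\cS$, a compact convex action set $\cA\subset\R^d$, a transition kernel $\cP$, a measurable cost $c$ and a discount factor $\gamma\in(0,1)$. Any regularizer is included in $c$. Unless stated otherwise, a policy is a time-invariant stochastic kernel $\pi(\cdot|s)$ from $\cS$ to $\cA$. Deterministic policies are a special case. With $\cP W(s,a):=\int W(s')\cP(ds'|s,a)$, the value functions are the bounded solutions of
\[
Q^\pi=c+\gamma\cP V^\pi,\qquad V^\pi(s)=\E_{a\sim\pi(\cdot|s)}Q^\pi(s,a).
\]
For an initial distribution $\rho$, the objective is $f_\rho(\pi):=\int V^\pi d\rho$.

\begin{definition}\label{def:regular}
Let $L\ge1$. An MDP is \emph{$L$-regular} if $B(d^{-1/2})\subseteq\cA\subseteq B(1)$, $|c|\le L$, and the following hold at every state $s$.
\begin{itemize}
\item[a)] The function $c(s,\cdot)$, and $\cP W(s,\cdot)$ for each measurable $W:\cS\to[-1,1]$, are $L$-smooth with gradients of norm at most $L$.
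\item[b)] For all measurable $W:\cS\to[0,1]$, all $a,a'\in\cA$ and all $\delta\in(0,1)$,
\begin{equation}\label{eq:score}
|\ip{\nabla\cP W(s,a)}{a'-a}|\le L\,[\log(3/\delta)\,\cP W(s,a)+\delta].
\end{equation}
\end{itemize}
\end{definition}

The conditions on $\cP$ hold, for example, if the next state is a function of $(s,a)$ with bounded first and second derivatives in $a$, plus standard Gaussian noise. The left side of \eqref{eq:score} then equals $|\E[W\zeta]|$ for a centered Gaussian $\zeta$ of bounded variance. This is at most $T\,\E W+\E(|\zeta|-T)_+$, and one takes $T$ proportional to $\log(3/\delta)$.

A regular MDP has an optimal policy $\pi^*$, and $V^*:=V^{\pi^*}$ is the unique bounded solution of Bellman's equation \cite{HL}. Put
\[
\bar V:=L/(1-\gamma),\qquad \beta:=L(1+\bar V).
\]
Every $Q^\pi(s,\cdot)$ is bounded by $\bar V$ and is $\beta$-smooth, with gradient of norm at most $\beta$. For $\mu\in[0,\beta]$, let $\cM(d,\mu)$ be the class of $L$-regular MDPs of action dimension at most $d$ in which every $Q^\pi(s,\cdot)$ is $\mu$-weakly convex. The case $\mu=0$ is the convex regime, and $\mu=\beta$ imposes no restriction.

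\subsection{First-Order Gap and Stationarity}

We measure stationarity by the variational inequality used in \cite[Section 3.1]{JL}. Define
\[
G^\pi(s,a):=\max_{a'\in\cA}\ip{\nabla Q^\pi(s,a)}{a-a'}\in[0,2\beta],
\qquad g^\pi(s):=\E_{a\sim\pi(\cdot|s)}G^\pi(s,a).
\]
For $1\le p<\infty$, let $\|g^\pi\|_p$ be the norm in $L^p(\rho)$, and let $\|g^\pi\|_\infty:=\sup_s g^\pi(s)$.

Let $\kappa^\pi_\rho$ be the discounted visitation distribution. For deterministic $\pi$, the deterministic policy gradient formula \cite{DPG} identifies $(1-\gamma)^{-1}\int g^\pi d\kappa^\pi_\rho$ as the steepest rate of decrease of $f_\rho$ along a segment from $\pi$ to another deterministic policy. Since $\kappa^\pi_\rho\ge(1-\gamma)\rho$, our lower bounds for $p=1$ also apply to this on-policy measure.

\begin{lemma}\label{lem:gap}
For every policy $\pi$ and state $s$, we have $g^\pi(s)^2\le8\beta\,[V^\pi(s)-V^*(s)]$.
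\end{lemma}

\begin{proof}
Let $a'$ attain $G=G^\pi(s,a)$ and put $\eta=G/(4\beta)\le1$. Then
\[
V^*(s)\le Q^\pi(s,a+\eta(a'-a))\le Q^\pi(s,a)-\eta G+2\beta\eta^2=Q^\pi(s,a)-G^2/(8\beta).
\]
Average over $a\sim\pi(\cdot|s)$ and apply Jensen's inequality.
\end{proof}

\subsection{Models of Computation}

In both models below, methods may be randomized and may use unlimited computation.

The \emph{iteration model} describes exact policy evaluation. Here $\cS$ is finite, and $\cP$ and $\rho$ are known. In one iteration, a method queries $c(s,\cdot)$ and its gradient at up to $N$ actions at each state $s$. A query may depend on all data from earlier iterations, and on the answers obtained at the same state in the current iteration. One query per state determines the value function of a deterministic policy exactly. So the model includes PMD, policy dual averaging and policy iteration, with subproblems solved by any first-order routine of fewer than $N$ steps.

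The \emph{simulator model} describes large state spaces. A call at any pair $(s,a)$ returns $c(s,a)$, $\nabla c(s,a)$ and a draw from $\cP(\cdot|s,a)$. A draw from $\rho$ also counts as a call. A method with budget $N\ge1$ first trains, using at most $N$ calls, and stores whatever it likes. Whenever it is then given a state, it returns an action, using the stored data, fresh randomness and at most $N$ further calls. It keeps nothing from one decision to the next, so each outcome of training defines a policy $\pi$. The model includes actor-critic methods with any function class, the implicitly represented policies of \cite{JL}, and online planners.

Let $N_p=N_p(d,\mu,\epsilon)$ be the least budget that guarantees $\E\|g^\pi\|_p\le\epsilon$ for all MDPs in $\cM(d,\mu)$ and all $\rho$. Define $N_{\rm opt}$ in the same way for the requirement $\E f_\rho(\pi)-f_\rho(\pi^*)\le\epsilon$.

\section{Multi-Step Policy Mirror Descent}\label{sec:pmd}

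\subsection{The Generic Algorithmic Scheme}

Algorithm~\ref{alg} starts from the current action and descends on $Q^{\pi_k}(s,\cdot)$ until it is nearly stationary. Only then is the policy evaluated again. The inner loop is the randomized projected gradient method of \cite{GLZ}, whose short analysis we include to allow biased gradients.

\begin{algorithm}[H]
\caption{Multi-step policy mirror descent}\label{alg}
\begin{algorithmic}
\State {\bf Input:} $\delta\in(0,1)$. Set $J=\lceil512\beta\bar V\delta^{-2}\rceil$ and $\pi_0\equiv0$.
\For{$k=0,1,\dots$}
\State Let $\pi_{k+1}(\cdot|s)$ be the law of the action $\hat a$ obtained as follows, with $\phi=Q^{\pi_k}(s,\cdot)$.
\State Draw $a_0\sim\pi_k(\cdot|s)$.
\State For $j=0,\dots,J-1$, obtain $\hat\nabla_j$ with $\E\|\hat\nabla_j-\nabla\phi(a_j)\|\le\delta/(2J)$ and set
\[
a_{j+1}=\argmin_{a\in\cA}\{\ip{\hat\nabla_j}{a}+\tfrac\beta2\|a-a_j\|^2\}.
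\]
\State Choose $\hat a$ uniformly from $a_1,\dots,a_J$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inner}
For any $\beta$-smooth $\phi:\cA\to[-\bar V,\bar V]$ and any initial point $a_0$, the inner loop satisfies
\[
\E\phi(\hat a)\le\E\phi(a_0)+\delta,\qquad \E\max_{a\in\cA}\ip{\nabla\phi(\hat a)}{\hat a-a}\le\delta.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon_j=\|\hat\nabla_j-\nabla\phi(a_j)\|$ and $r_j=\|a_{j+1}-a_j\|$. The optimality condition for $a_{j+1}$ is $\ip{\hat\nabla_j+\beta(a_{j+1}-a_j)}{a-a_{j+1}}\ge0$ for all $a\in\cA$. Together with smoothness and $\operatorname{diam}\cA\le2$, it gives
\[
\phi(a_{j+1})\le\phi(a_j)-\tfrac\beta2r_j^2+2\varepsilon_j,
\qquad \ip{\nabla\phi(a_{j+1})}{a_{j+1}-a}\le4\beta r_j+2\varepsilon_j.
\]
Summing the first inequality proves the first claim, and also $J^{-1}\sum_j\E r_j^2\le8\bar V/(\beta J)$. By the second inequality, the expected gap is then at most $\sqrt{128\beta\bar V/J}+\delta/J\le\delta$.
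\end{proof}

Thus, at every state,
\begin{equation}\label{eq:step}
\E_{a\sim\pi_{k+1}(\cdot|s)}Q^{\pi_k}(s,a)\le V^{\pi_k}(s)+\delta,
\qquad \E_{a\sim\pi_{k+1}(\cdot|s)}G^{\pi_k}(s,a)\le\delta.
\end{equation}
With exact gradients, one may instead return the inner iterate with the smallest gap. The policies are then deterministic and still satisfy \eqref{eq:step}, which is all that the analysis uses.

The next result bounds the new gap linearly by the decrease in value at the same state.

\begin{proposition}\label{prop:progress}
Let $W_k:=V^{\pi_k}-V^{\pi_{k+1}}+\delta/(1-\gamma)$. Then $W_k\ge0$ and
\[
g^{\pi_{k+1}}(s)\le L\log(3/\delta)\,W_k(s)+4L\bar V\delta,\qquad\forall s\in\cS.
\]
\end{proposition}

\begin{proof}
Let $\E_a$ denote expectation over $a\sim\pi_{k+1}(\cdot|s)$. We have
\begin{equation}\label{eq:Qdiff}
Q^{\pi_{k+1}}=Q^{\pi_k}-\gamma\cP W_k+\gamma\delta/(1-\gamma).
\end{equation}
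Applying $\E_a$ and the first part of \eqref{eq:step} gives
\begin{equation}\label{eq:super}
W_k(s)\ge\gamma\,\E_a\cP W_k(s,a).
\end{equation}
Since $W_k$ is bounded, iterating \eqref{eq:super} shows that $W_k\ge0$. Also $W_k\le3\bar V$. By \eqref{eq:Qdiff}, and by \eqref{eq:score} applied to $W_k/(3\bar V)$,
\[
G^{\pi_{k+1}}(s,a)\le G^{\pi_k}(s,a)+L\log(3/\delta)\,\gamma\cP W_k(s,a)+3L\bar V\delta.
\]
Apply $\E_a$, and use \eqref{eq:step} and \eqref{eq:super}.
\end{proof}

\begin{theorem}\label{thm:sum}
Consider an MDP in $\cM(d,\mu)$ and let $k_0=\lceil\log(1/\delta)/(1-\gamma)\rceil$. Then $\|V^{\pi_k}-V^*\|_\infty\le C(\mu+\delta)$ for all $k\ge k_0$. Moreover, for all $K\ge1$ and $s\in\cS$,
\begin{equation}\label{eq:sum}
\sum_{k=k_0+1}^{k_0+K}g^{\pi_k}(s)\le C(\mu+K\delta)\log(3/\delta).
\end{equation}
\end{theorem}

\begin{proof}
Put $E_k=\|V^{\pi_k}-V^*\|_\infty$. Weak convexity and $\operatorname{diam}\cA\le2$ give
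\[
Q^{\pi_k}(s,a)\le\min_{a'}Q^{\pi_k}(s,a')+G^{\pi_k}(s,a)+2\mu\le V^*(s)+\gamma E_k+G^{\pi_k}(s,a)+2\mu.
\]
Average over $a\sim\pi_{k+1}(\cdot|s)$ and use \eqref{eq:step}, \eqref{eq:Qdiff} and $W_k\ge0$. This yields
\[
E_{k+1}\le\gamma E_k+2\mu+\delta/(1-\gamma).
\]
The first claim follows because $E_0\le2\bar V$ and $\gamma^{k_0}\le\delta$. Telescoping gives $\sum_{k=k_0}^{k_0+K-1}W_k(s)\le E_{k_0}+K\delta/(1-\gamma)$, so Proposition~\ref{prop:progress} implies \eqref{eq:sum}.
\end{proof}

\begin{corollary}\label{cor:iter}
Let $\epsilon\le1/C$, and draw $\pi$ uniformly from $\pi_{k_0+1},\dots,\pi_{k_0+K}$.
\begin{itemize}
\item[a)] For $p<\infty$ and $\delta=\epsilon^{p+2}$, some $K$ with $k_0+K\le C[1+(\mu/\epsilon)^p]\log^p(1/\epsilon)$ gives $\E\|g^\pi\|_p\le\epsilon$.
\item[b)] For finite $\cS$ and $\delta=(\epsilon/|\cS|)^2$, some $K$ with $k_0+K\le C[1+|\cS|\mu/\epsilon]\log(|\cS|/\epsilon)$ gives $\E\|g^\pi\|_\infty\le\epsilon$.
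\end{itemize}
\end{corollary}

\begin{proof}
Write the right side of \eqref{eq:sum} as $(\mu+K\delta)H$, where $H=C\log(3/\delta)$. For a), the inequality $\sum_kx_k^p\le(\sum_kx_k)^p$ for $x_k\ge0$ and Jensen's inequality give
\[
\E\|g^\pi\|_p\le K^{-1/p}(\mu+K\delta)H.
\]
Take $K=1+\lfloor(2\mu H/\epsilon)^p\rfloor$. Then $K^{-1/p}\mu H\le\epsilon/2$, and $K\delta H\le C\epsilon^2\log^{p+1}(1/\epsilon)\le\epsilon/2$. For b), summing over states gives $\E\|g^\pi\|_\infty\le|\cS|(\mu/K+\delta)H$. Take $K=1+\lfloor2|\cS|\mu H/\epsilon\rfloor$.
\end{proof}

At a fixed state, Theorem~\ref{thm:sum} gives a gap of $O(k^{-1}\log k)$ within $k$ policy evaluations, compared with $O(k^{-1/2})$ in \cite{JL}. The improvement uses \eqref{eq:score} and more work between evaluations.

\subsection{Implementation with a Simulator}

The policy $\pi_{k+1}$ can be run at any given state by simulating $\pi_k$. This avoids function approximation, but multiplies the cost at each iteration.

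\begin{theorem}\label{thm:upper}
Let $\epsilon\le1/C$.
\begin{itemize}
\item[a)] For $p<\infty$, we have $\log N_p\le C[1+\min\{d,(\mu/\epsilon)^p\}]\log^{p+1}(d/\epsilon)$.
\item[b)] Both $\log N_\infty$ and $\log N_{\rm opt}$ are at most $Cd\log^2(1/\epsilon)$.
\item[c)] If $\mu\le\epsilon/(C\log(1/\epsilon))$, both are at most $C\log^2(d/\epsilon)$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that the action dimension equals $d$. We first show that one draw from $\pi_k(\cdot|s)$ takes at most $(2d/\delta)^{Ck}$ calls. Let $\phi=Q^{\pi_k}(s,\cdot)$ and $\eta=\delta/[2Jd(2\beta+1)]$. The points $a^\pm=(1-\eta)a\pm\eta u_i/\sqrt d$ lie in $\cA$. By the mean value theorem,
\[
\Big|\frac{\sqrt d}{2\eta}[\phi(a^+)-\phi(a^-)]-\partial_i\phi(a)\Big|\le2\beta\eta.
\]
Each $\phi(a^\pm)$ can be estimated with mean absolute error $\eta^2/\sqrt d$ from $Cd\eta^{-4}$ rollouts of $\pi_k$ of length $C\log(d/\eta)$. The resulting gradient estimate has mean error at most $d(2\beta+1)\eta=\delta/(2J)$. So a draw from $\pi_{k+1}$ needs at most $(2d/\delta)^C$ simulator calls and draws from $\pi_k$, and the claim follows by induction.

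Let training consist of choosing the random index in Corollary~\ref{cor:iter}a). This proves a) with $(\mu/\epsilon)^p$ in place of the minimum. Theorem~\ref{thm:sum} with $K=1$ and $\delta=\epsilon^2$ proves c).

For b), we use sparse sampling \cite[Theorem 1]{KMN}. For $M$ actions, any state space and $\alpha\le1/2$, it implements a policy that is $\alpha$-optimal at all states with $(M/\alpha)^{C\log(1/\alpha)}$ calls per decision. Apply it to an $\alpha$-net of $\cA$ of size $M\le(3/\alpha)^d$. Since $Q^*(s,\cdot)$ is $\beta$-Lipschitz, restricting to the net raises $V^*$ by at most $\beta\alpha/(1-\gamma)$. With $\alpha=\epsilon^2/C$, Lemma~\ref{lem:gap} proves b). Finally, $N_p\le N_\infty$ completes a).
\end{proof}

Now consider a time-dependent policy $(\pi^0,\pi^1,\dots)$. Let $Q^t(s,a)$ be the cost of taking $a$ in $s$ and then following $\pi^{t+1},\pi^{t+2},\dots$. Define $g^t$ from $Q^t$ and $\pi^t$ as before. Backward policy search, in the spirit of \cite{PSDP}, gives the following bound.

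\begin{proposition}\label{prop:clock}
For $\epsilon\le1/C$, every $L$-regular MDP has a time-dependent policy that uses at most $\exp(C\log^2(d/\epsilon))$ calls per decision, needs no training, and satisfies $(1-\gamma)\sum_{t\ge0}\gamma^t\|g^t\|_\infty\le\epsilon$.
\end{proposition}

\begin{proof}
Choose $T\le C\log(1/\epsilon)$ with $2\beta\gamma^T\le\epsilon/2$, and let $\pi^t\equiv0$ for $t\ge T$. For $t=T-1,\dots,0$, define $\pi^t(\cdot|s)$ by the inner loop with $\phi=Q^t(s,\cdot)$, $a_0=0$ and $\delta=\epsilon/2$. Lemma~\ref{lem:inner} gives $g^t\le\epsilon/2$ for $t<T$. The rollouts for $\pi^t$ use only later policies. Hence the recursion has depth $T$, and the previous proof bounds its cost by $(2d/\delta)^{CT}$.
\end{proof}

For a time-invariant policy, the criterion in Proposition~\ref{prop:clock} equals $\|g^\pi\|_\infty$. We show next that it then costs $\exp(\Omega(d))$ calls.

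\section{Lower Complexity Bounds}\label{sec:lower}

\subsection{The Generic Construction}

We arrange the states in groups called nodes. At a locked node, the cost appears to be a simple quadratic unless the action is correlated with a hidden key. If the policy is nearly optimal at the next node, its values there tilt $Q^\pi$ toward the key. Stationarity then forces the policy to follow the tilt. In doing so it uncovers a new pattern of values, which tilts the preceding node. The new pattern comes from the cost, so its size is not reduced by $\gamma$.

Fix the least even integer $m\ge(120/\gamma)^2$, and put
\[
t_0=\tfrac1m,\qquad\Lambda=\sqrt{m3^m},\qquad\tau=\tfrac1{16\Lambda^2},\qquad\sigma=\tfrac{(1-\gamma)\tau}2.
\]
Let $\cA=[-d^{-1/2},d^{-1/2}]^d$. Its vertices have norm one and are called \emph{keys}. Let $Z=\{\pm\sqrt d\,u_i:1\le i\le d\}$. Each action defines a distribution on $Z^m$ by
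\[
\nu_a(z)=\prod_{j=1}^m\frac{1+\ip a{z_j}/2}{2d},\qquad z=(z_1,\dots,z_m).
\]
Thus $\nu_0$ is uniform, $\nu_a\le2^m\nu_0$, and $\nu_a\le3^m\nu_{a'}$ for all $a,a'\in\cA$. For a key $e$, define
\[
\chi_e(z)=\mathbf 1\Big\{\sum_j\ip e{z_j}<0\Big\},\qquad
q(t)=\tfrac\gamma2\Pr\{\mathrm{Bin}(m,\tfrac12+\tfrac t4)<\tfrac m2\}.
\]
Under $\nu_a$, the variables $\ip e{z_j}$ are independent signs with mean $\ip ae/2$. Therefore
\begin{equation}\label{eq:ridge}
\tfrac\gamma2\,\E_{\nu_a}\chi_e=q(\ip ae).
\end{equation}

\begin{lemma}\label{lem:kernel}
\begin{itemize}
\item[a)] On $[-t_0,t_0]$, the function $q$ is convex and $q'\le-6$.
\item[b)] Let $U:Z^m\to\R$ and $R(a)=\E_{\nu_a}U$. For every $a\in\cA$ and every key $e$,
\[
\|\nabla R(a)\|\le\sqrt m\,\|U\|_{L^2(\nu_a)}\le\Lambda\|U\|_{L^2(\nu_e)},\qquad\|\nabla^2R(a)\|\le m^2\|U\|_\infty.
\]
If $U\ge0$, then $|\ip{\nabla R(a)}{a'-a}|\le2mR(a)$ for all $a'\in\cA$.
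\end{itemize}
\end{lemma}

\begin{proof}
a) Put $r=\frac12+\frac t4$. Differentiating the binomial distribution function gives
\[
q'(t)=-\frac{\gamma m}{16}\binom m{m/2}r^{m/2-1}(1-r)^{m/2}.
\]
The factor $r^{m/2-1}(1-r)^{m/2}$ is decreasing for $r\ge\frac12-\frac1{2(m-1)}$, which covers $|t|\le t_0$. So $q$ is convex there. On the same interval, $\binom m{m/2}\ge2^m/\sqrt{2m}$ implies
\[
-q'(t)\ge\frac{\gamma m}{16\sqrt{2m}}\cdot\frac{(1-t^2/4)^{m/2}}r\ge\frac{\gamma\sqrt m}{16\sqrt2}\cdot\frac78\cdot\frac43\ge\frac{\gamma\sqrt m}{20}\ge6.
\]
b) For $w\in\R^d$, put $\zeta_j=\ip w{z_j}/(2+\ip a{z_j})$. The first and second derivatives of $R$ in the direction $w$ are $\E_{\nu_a}[U\sum_j\zeta_j]$ and $\E_{\nu_a}[U\sum_{i\ne j}\zeta_i\zeta_j]$. Under $\nu_a$ the $\zeta_j$ are independent and centered, with $\E\zeta_j^2\le\|w\|^2/2$. The two norm bounds follow from the Cauchy--Schwarz inequality and $\nu_a\le3^m\nu_e$. For $w=a'-a$ we have $|\zeta_j|\le2$, which proves the last claim.
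\end{proof}

Let $\bar q$ equal $q$ on $[-t_0,t_0]$ and continue along the tangent lines outside that interval. Then $\bar q$ is convex, $\bar q'$ is Lipschitz, and $\bar q'\le-6$.

\begin{definition}\label{def:lock}
A \emph{lock graph} is a finite set of nodes, each with two successors that may coincide. A node is \emph{idle}, \emph{open} or \emph{locked}. Every open or locked node has an ordered pair of keys $(e,e')$. The successors of idle and open nodes are idle. A locked node $v$ with keys $(e,e')$ has one idle successor, and one open or locked successor $v^+$ whose second key is $e$.

The associated MDP has states $(v,z)$ with $z\in Z^m$. Under action $a$, the next node is one of the two successors of $v$, chosen with equal probabilities, and the next $z$ is an independent draw from $\nu_a$. With $t=\ip ae$, the cost is
\[
c((v,z),a)=\frac\sigma2\|a\|^2+
\begin{cases}
0,&v\text{ idle},\\
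\bar q(t)+\chi_{e'}(z)(2t-1)_+^2,&v\text{ open},\\
\bar q(t)-q(t)+\chi_{e'}(z)(2t-1)_+^2,&v\text{ locked}.
\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:lock}
The MDP of any lock graph has the following properties.
\begin{itemize}
\item[a)] It is $L_0$-regular, where $L_0$ depends only on $\gamma$.
\item[b)] At a locked node, if $|\ip ae|\le t_0$, then the cost and its gradient at $a$ equal those of an idle node.
\item[c)] Every $Q^*(s,\cdot)$ is $\sigma$-strongly convex. At idle nodes, $V^*=0$ and $V^\pi\le\tau/4$ for all $\pi$. At the other nodes,
\begin{equation}\label{eq:growth}
Q^*(s,e)=V^*(s),\qquad Q^*(s,a)-V^*(s)\ge1-\ip ae\ge\tfrac12\|a-e\|^2.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Part a) follows from Lemma~\ref{lem:kernel}b) and $\|e\|=1$. Part b) holds because $\bar q-q$ and $(2t-1)_+^2$ vanish on $[-t_0,t_0]$ together with their derivatives.

For c), put $b=\bar q(1)+\sigma/2$. Let $b_v=b$ at open nodes and $b_v=b+\frac\gamma2b_{v^+}$ at locked nodes. This system has a unique solution since $\gamma/2<1$. Define $V(v,z)=0$ at idle nodes and $V(v,z)=b_v+\chi_{e'}(z)$ elsewhere, and let $Q=c+\gamma\cP V$.

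At idle nodes $Q(s,a)=\frac\sigma2\|a\|^2$. At the other nodes, \eqref{eq:ridge} gives
\[
Q((v,z),a)=\tfrac\sigma2\|a\|^2+F(\ip ae)+b_v-b,\qquad F(t):=\bar q(t)+\chi_{e'}(z)(2t-1)_+^2.
\]
The function $F$ is convex and $F'(1)\le-6+4=-2$. Hence $Q(s,\cdot)$ is $\sigma$-strongly convex, $Q(s,e)=V(s)$, and
\[
Q(s,a)-Q(s,e)\ge(\sigma+F'(1))\ip e{a-e}\ge1-\ip ae\ge\tfrac12\|a-e\|^2.
\]
So $V$ solves Bellman's equation, and $Q=Q^*$. Finally, the idle nodes are closed under transitions, so $V^\pi\le\sigma/(2(1-\gamma))=\tau/4$ on them.
\end{proof}

From now on we assume $L\ge L_0$ and put
\[
\epsilon_0:=\tau^2/(288\,\beta\,2^m).
\]
The next proposition is the main step. Its tolerance $\epsilon_0$ does not depend on the length of the chain.

\begin{proposition}\label{prop:unlock}
Let $v_0$ be open, and let $v_1,\dots,v_r$ be locked with $v_\ell^+=v_{\ell-1}$. Denote the keys of $v_\ell$ by $(e_\ell,e_{\ell+1})$. Suppose that a policy $\pi$ satisfies
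\begin{equation}\label{eq:levels}
\E_{z\sim\nu_0}\,g^\pi(v_\ell,z)\le\epsilon_0,\qquad\ell=0,\dots,r.
\end{equation}
If $z\sim\nu_0$ and $a\sim\pi(\cdot|v_r,z)$, then $\ip a{e_r}>1/2$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
Let $W=V^\pi-V^*\ge0$. If $v'$ and $v''$ are the successors of $v_\ell$, put
\[
U_\ell=\tfrac\gamma2[W(v',\cdot)+W(v'',\cdot)],\qquad R_\ell(a)=\E_{\nu_a}U_\ell,\qquad\omega_\ell=\|U_\ell\|_{L^2(\nu_{e_\ell})}.
\]
Fix $s=(v_\ell,z)$ and $a\in\cA$, and write $A=Q^*(s,a)-V^*(s)$. We have $Q^\pi(s,\cdot)=Q^*(s,\cdot)+R_\ell$ and $R_\ell(e_\ell)\le\omega_\ell$. By Lemma~\ref{lem:kernel}b), $\|\nabla R_\ell\|\le\Lambda\omega_\ell$ on $\cA$. Young's inequality and \eqref{eq:growth} give
\begin{equation}\label{eq:young}
\Lambda\omega_\ell\|a-e_\ell\|\le\tfrac14\|a-e_\ell\|^2+\Lambda^2\omega_\ell^2\le\tfrac12A+\Lambda^2\omega_\ell^2.
\end{equation}
Since $Q^*(s,\cdot)$ is convex,
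\[
G^\pi(s,a)\ge\ip{\nabla Q^\pi(s,a)}{a-e_\ell}\ge A-\Lambda\omega_\ell\|a-e_\ell\|.
\]
Combining this with \eqref{eq:young}, we obtain
\begin{equation}\label{eq:adv}
A\le2G^\pi(s,a)+2\Lambda^2\omega_\ell^2.
\end{equation}
By \eqref{eq:young} and \eqref{eq:adv},
\[
Q^\pi(s,a)-V^*(s)=A+R_\ell(a)\le A+\omega_\ell+\Lambda\omega_\ell\|a-e_\ell\|\le3G^\pi(s,a)+\omega_\ell+4\Lambda^2\omega_\ell^2.
\]
Averaging over $a\sim\pi(\cdot|s)$ yields
\begin{equation}\label{eq:rec}
W(v_\ell,z)\le3g^\pi(v_\ell,z)+\omega_\ell+4\Lambda^2\omega_\ell^2.
\end{equation}

We now show by induction that $\omega_\ell\le5\tau/8$. Both successors of $v_0$ are idle, so $\omega_0\le\tau/4$. Suppose the bound holds for some $\ell<r$. From $g^\pi\le2\beta$, $\nu_{e_{\ell+1}}\le2^m\nu_0$ and \eqref{eq:levels},
\[
\|g^\pi(v_\ell,\cdot)\|_{L^2(\nu_{e_{\ell+1}})}\le(2^m\cdot2\beta\epsilon_0)^{1/2}=\tau/12.
\]
Then \eqref{eq:rec} and $16\Lambda^2\tau=1$ give
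\[
\|W(v_\ell,\cdot)\|_{L^2(\nu_{e_{\ell+1}})}\le\tfrac14\tau+\tfrac58\tau+\tfrac{25}{256}\tau\le\tau.
\]
The successors of $v_{\ell+1}$ are $v_\ell$ and an idle node. Hence $\omega_{\ell+1}\le\frac12(\tau+\tau/4)=5\tau/8$, which completes the induction.

Finally, \eqref{eq:growth}, \eqref{eq:adv} and \eqref{eq:levels} at $\ell=r$ give $\E[1-\ip a{e_r}]\le2\epsilon_0+\tau/8\le1/4$. Markov's inequality finishes the proof.
\end{proof}

We take the keys from an error-correcting code, so that one action is correlated with only a few of them. We use the following result of Guruswami and Rudra \cite{GR}. For each fixed $\eta>0$, there are binary codes of positive constant rate that can be constructed, encoded, and list decoded from a fraction $\frac12-\eta$ of errors in polynomial time. In computational statements, an action is represented by the rational vector $\sqrt d\,a$.

\begin{lemma}\label{lem:code}
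For each $n$, there are a dimension $d_n\le Cn$ and keys $e(x)$, $x\in\{0,1\}^n$, such that each set
\[
\cL(a):=\{x:|\ip a{e(x)}|>t_0\},\qquad a\in\cA,
\]
has at most $\lambda_n:=Cn^C$ elements. Both $e(x)$ and $\cL(a)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Take the code with $\eta=t_0/2$ and block length $d=d_n$. Write its codewords with symbols $\pm1$, and divide by $\sqrt d$ to obtain $e(x)$. For $\theta\in[-1,1]$, let $w^\theta\in\{\pm1\}^d$ have entries $\operatorname{sign}(\sqrt d\,a_i-\theta)$. There are at most $d+1$ such words, and their average over uniform $\theta$ is $\sqrt d\,a$. If $x\in\cL(a)$, then some $\pm w^\theta$ agrees with the codeword of $x$ in more than a fraction $\frac12+\eta$ of the positions. List decoding these words therefore finds all of $\cL(a)$.
\end{proof}

To place the construction in $\cM(d,\mu)$ for $0<\mu\le\beta$, we multiply all costs by $\mu/\beta$. This preserves regularity and makes every $Q^\pi(s,\cdot)$ $\mu$-smooth, hence $\mu$-weakly convex. Values and gaps are multiplied by $\mu/\beta$, and $Q^*(s,\cdot)$ becomes $(\sigma\mu/\beta)$-strongly convex. The proofs below work with the unscaled costs. Each graph contains an idle node $\perp$ whose two successors are $\perp$ itself.

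\subsection{Lower Bound for Exact Policy Evaluation}

\begin{theorem}\label{thm:iter}
Let $0<\mu\le\beta$ and $k,N\ge1$. There is a family of MDPs in $\cM(d,\mu)$ with common $\cS$, $\cA$, $\cP$ and $\rho$, with strongly convex $Q^*$, and with
\[
d\le C\log(2kN),\qquad|\cS|\le k\,[C\log(2kN)]^C,
\]
that has the following property. For every method that performs $k$ iterations with $N$ queries per state, there is a member on which, with probability at least $1/2$, its output satisfies
\[
\|g^\pi\|_p>(\epsilon_0/\beta)\,\mu\,(k+2)^{-1/p}\qquad\text{for all }p\in[1,\infty].
\]
\end{theorem}

\begin{proof}
Take an open node $v_0$ and locked nodes $v_1,\dots,v_{k+1}$ with $v_\ell^+=v_{\ell-1}$. All other successors are $\perp$. Node $v_\ell$ has keys $(e(x_\ell),e(x_{\ell+1}))$, where $x_0,\dots,x_{k+2}$ are independent and uniform in $\{0,1\}^n$. Let $\rho$ be uniform on the states of $v_0,\dots,v_{k+1}$. Since $|\cS|=(k+3)(2d_n)^m$, we can choose $n\le C\log(2kN)$ such that
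\begin{equation}\label{eq:union}
(k|\cS|N+2)\,\lambda_n2^{-n}\le1/2.
\end{equation}

Consider a modified run in which, during iteration $i=1,\dots,k$, all queries at nodes $v_\ell$ with $\ell\ge i$ are answered as if the node were idle. The data through iteration $i$ then depend only on $x_0,\dots,x_i$ and on the method's randomness. A query $a$ at $v_\ell$ in iteration $i\le\ell$ depends only on the data through iteration $i-1$ and on idle answers. It is therefore independent of $x_\ell$, and $\Pr\{x_\ell\in\cL(a)\}\le\lambda_n2^{-n}$. By Lemma~\ref{lem:lock}b), the true and modified runs coincide except with probability $k|\cS|N\lambda_n2^{-n}$.

The output of the modified run is independent of $x_{k+1}$. By Markov's inequality, it satisfies the conclusion of Proposition~\ref{prop:unlock} with $r=k+1$ with probability at most $2\lambda_n2^{-n}$. By \eqref{eq:union}, the true output thus violates \eqref{eq:levels} at some node with probability at least $1/2$. That node has $\rho$-mass $1/(k+2)$, so $\|g^\pi\|_p>\epsilon_0(k+2)^{-1/p}$ for all $p$. Some fixed choice of keys gives the same probability bound, and scaling the costs proves the theorem.
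\end{proof}

Theorem~\ref{thm:iter} and Corollary~\ref{cor:iter} show that $(\mu/\epsilon)^p$ policy evaluations are necessary and sufficient for $p<\infty$, up to logarithmic factors. For $p=\infty$ the lower bound does not decrease with $k$. When $\epsilon$ is a small fixed multiple of $\mu$ and $N$ is polynomial in $|\cS|$, the required number of evaluations is $|\cS|$ up to logarithmic factors. So no method can replace the index $\bar k(s)$ of \cite{JL} by a single index with a bound independent of the state space.

\subsection{Lower Bound for General State Spaces}

On a large state space, the chain can be hidden in a search tree. Let $Y$ be a finite set of instances, each with one witness $x_y\in\{0,1\}^n$. A \emph{test} of $(y,x)$ reports whether $x=x_y$.

The \emph{tree MDP} has the node $\perp$ and the nodes $(y,w)$, where $y\in Y$ and $w$ is a binary string of length at most $n$. If $|w|<n$, the successors of $(y,w)$ are $(y,w0)$ and $(y,w1)$. Otherwise both are $\perp$. The node $(y,w)$ is open if $w=x_y$, locked if $w$ is a proper prefix of $x_y$, and idle otherwise. All keys belonging to $y$ equal $e(x_y)$. To draw from $\rho$, choose $y$ and $z$ uniformly, and let $w$ be the prefix of $x_y$ whose length is uniform in $\{0,\dots,n\}$.

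The \emph{loop MDP} for a single witness $x$ has the node $\perp$ and one locked node $v$, with successors $v$ and $\perp$ and keys $(e(x),e(x))$. It has $2(2d_n)^m$ states. We let $\rho$ be concentrated on one state of $v$.

\begin{lemma}\label{lem:reduction}
\begin{itemize}
\item[a)] In both MDPs, the transitions do not depend on the witnesses. The cost and its gradient can be computed in polynomial time with at most $\lambda_n$ tests.
\item[b)] In the tree MDP, let $z\sim\nu_0$ and $a\sim\pi(\cdot|(y,\emptyset),z)$. If $\|g^\pi\|_\infty\le\epsilon_0$, then $\Pr\{x_y\in\cL(a)\}\ge1/2$ for every $y$. If $\|g^\pi\|_p\le\epsilon_0(2n+2)^{-1/p}$, then $\Pr\{x_y\in\cL(a)\}\ge1/4$ for uniform $y$.
\item[c)] In the loop MDP, suppose a possibly random policy satisfies $\E f_\rho(\pi)-f_\rho(\pi^*)\le1/4$. Then its initial action satisfies $\Pr\{x\in\cL(a)\}\ge1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
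a) At a node $(y,w)$ with $|w|=n$, test $w$. At any other node except $\perp$, test the elements of $\cL(a)$. If the witness is found, it determines the cost. If not, the cost and gradient are those of an idle node, by Lemma~\ref{lem:lock}b).

b) The prefixes of $x_y$ form a chain as in Proposition~\ref{prop:unlock}, with $r=n$. This proves the first claim. Let $\alpha$ be the fraction of $y$ for which \eqref{eq:levels} fails. For $p<\infty$, Jensen's inequality gives $\|g^\pi\|_p^p\ge\alpha\epsilon_0^p/(n+1)$. Hence $\alpha\le1/2$, which proves the second claim.

c) Apply Markov's inequality to $1-\ip a{e(x)}$, using \eqref{eq:growth} and $Q^\pi\ge Q^*$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\mu\le\beta$.
\begin{itemize}
\item[a)] For $p<\infty$, we have $\log N_p\ge\frac1C\min\{d,(\mu/\epsilon)^p\}-C$.
\item[b)] If $\epsilon\le\mu/C$, then both $\log N_\infty$ and $\log N_{\rm opt}$ are at least $d/C-C$.
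\end{itemize}
These bounds hold even if $\cP$ is known and every $Q^*(s,\cdot)$ is $(\mu/C)$-strongly convex. The bound on $N_{\rm opt}$ holds with $|\cS|\le Cd^C$.
\end{theorem}

\begin{proof}
Let $\epsilon'=\beta\epsilon/\mu$ be the accuracy for the unscaled costs. Let $p\in[1,\infty]$, and suppose that $n\ge1$ satisfies
\begin{equation}\label{eq:n}
d_n\le d,\qquad2\epsilon'\le\epsilon_0(2n+2)^{-1/p}.
\end{equation}
Take the tree MDP with $|Y|=2^n$ and independent uniform witnesses. Train a method that has budget $N$ and guarantees $\E\|g^\pi\|_p\le\epsilon'$. Then ask it for an action $a$ at $((y,\emptyset),z)$, where $y$ and $z$ are uniform and independent of the training. With probability at least $1/2$, the trained policy has $\|g^\pi\|_p\le2\epsilon'$. So Lemma~\ref{lem:reduction}b) gives $\Pr\{x_y\in\cL(a)\}\ge1/8$.

Now implement the simulator by tests, as in Lemma~\ref{lem:reduction}a), and test the elements of $\cL(a)$ at the end. Modify this experiment by answering every test for instance $y$ negatively, and by stopping if a draw from $\rho$ selects $y$. The probability of stopping is at most $2N2^{-n}$. The modified experiment is independent of $x_y$ and makes at most $(2N+1)\lambda_n$ tests. It agrees with the true experiment until it stops or tests $(y,x_y)$. Hence
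\[
1/8\le[2N+(2N+1)\lambda_n]\,2^{-n},
\]
and $\log N\ge n/C-C$.

For $p<\infty$, either the bound in a) is trivial or \eqref{eq:n} holds for some $n\ge\frac1C\min\{d,(\mu/\epsilon)^p\}$. For $p=\infty$ and $\epsilon\le\mu/C$, the second condition in \eqref{eq:n} holds for all $n$. This proves a) and the bound on $N_\infty$.

For $N_{\rm opt}$, take the loop MDP with a uniform witness and $d_n\le d$, and note that $\epsilon'\le1/4$. The same argument with Lemma~\ref{lem:reduction}c) gives $1/2\le(2N+1)\lambda_n2^{-n}$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main} for all $L\ge L_0$ and $\epsilon\le1/C$. We add two remarks. First, $N_\infty$ and $N_{\rm opt}$ both jump from quasi-polynomial to exponential as $\epsilon$ falls below $\mu$, up to a logarithmic factor. Second, $Q^\pi-Q^*=\gamma\cP(V^\pi-V^*)$ is $L\|V^\pi-V^*\|_\infty$-smooth in the action. In the hard instances, $Q^\pi(s,\cdot)$ is therefore convex for every policy with $\|V^\pi-V^*\|_\infty\le\mu/C$. So the convexity hypothesis of \cite{JL} cannot be restricted even to a neighborhood of the optimum.

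\subsection{Limits of Function Approximation}

The preceding bounds treat the cost as a black box. We now give the method the source code, and then also unlimited training. A policy has \emph{polynomial size} if a randomized Boolean circuit of polynomial size maps each state to a draw from it. A family of MDPs indexed by $n$ is \emph{efficient} if its states are strings of polynomial length, its action dimension is polynomial, and its costs and transitions can be simulated in expected polynomial time.

\begin{theorem}\label{thm:circuit}
Fix a rational $\gamma\in(0,1)$ and let $L=L_0$. Each of the following holds for an efficient family of $L$-regular MDPs in which every $Q^*(s,\cdot)$ is $\sigma$-strongly convex.
\begin{itemize}
\item[a)] Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no sequence of polynomial-size policies satisfies $\|g^\pi\|_\infty\le\epsilon_0$ for all $n$.
\item[b)] Suppose there is an injective one-way function secure against polynomial-size circuits. Then no sequence of polynomial-size policies satisfies $\|g^\pi\|_1\le\epsilon_0/(2n+2)$ for all $n$. Here $\rho$ can be sampled efficiently.
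\item[c)] Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm can take the description of an MDP and produce the initial action of a $\frac14$-optimal policy. Here the number of states is polynomial.
\end{itemize}
\end{theorem}

\begin{proof}
We use the theorem of Valiant and Vazirani \cite{VV}: satisfiability has a randomized polynomial-time reduction to finding the satisfying assignment of a formula that has exactly one. In each part below, a test takes polynomial time, so the family is efficient by Lemma~\ref{lem:reduction}a).

a) Let $Y$ consist of the formulas of length at most $n$ with exactly one satisfying assignment, and let $x_y$ be that assignment padded with zeros. Suppose the tree MDPs have policies as stated. Given $y$, run the policy at $((y,\emptyset),z)$ for a random $z$, compute $\cL(a)$, and test its elements. By Lemma~\ref{lem:reduction}b), this finds $x_y$ with constant probability. So satisfiability has randomized circuits of polynomial size. Amplifying and fixing the random bits gives $\mathrm{NP}\subseteq\mathrm{P/poly}$.

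b) Let $Y$ be the image of $\{0,1\}^n$ under the one-way function, and let $x_y$ be the preimage of $y$. One samples $\rho$ by first drawing $x_y$. By Lemma~\ref{lem:reduction}b), the procedure in a) inverts the function on a random input with constant probability.

c) Apply Lemma~\ref{lem:reduction}c) to the loop MDP of a formula with exactly one satisfying assignment.
\end{proof}

Suppose PMD or policy dual averaging is run for polynomially many iterations with critics of polynomial size, and its subproblems are solved in polynomial time. The resulting policy has polynomial size, whether it is represented implicitly as in \cite{JL} or by an actor network as in \cite{GJLT}. Under the stated assumptions, parts a) and b) show that it cannot always be approximately stationary, however the networks are fitted.

\section{Concluding Remarks}\label{sec:conclusion}

We have determined the cost of stationarity in policy optimization with continuous actions. About $(\mu/\epsilon)^p$ exact policy evaluations are necessary and sufficient. On a general state space this quantity moves into the exponent, until exhaustive search over the actions becomes cheaper. Neither discounting nor strong convexity of $Q^*$ prevents this. A guarantee that avoids the exponential cost must use further structure, restrict the directions in which stationarity is measured, or let the policy depend on time.

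The lower bounds are worst-case and asymptotic. In particular, our tolerance $\epsilon_0$ is exponentially small in $\gamma^{-2}$, and we have not tried to improve it. It remains to close the logarithmic gap in \eqref{eq:main}, to find the sharp dependence on $\gamma$ and $L$, and to identify natural classes of nonconvex control problems in which time-invariant stationary policies can be found efficiently.

\end{document}
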